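# Sparse representations of cartoon-like cylindrical data with an unknown axis

Claude

*Autonomous unpublished manuscript*

**Abstract** Easley, Guo, Labate and Pahari stated that cylindrical shearlets approximate cartoon-like functions with a jump across a vertical $C^2$ cylinder with squared error $O(N^{-2}(\ln N)^3)$. We enlarge the class and lower the logarithmic factor. The axis may be tilted, within a fixed vertical plane, by an unknown angle of at most $45^\circ$, and the cross-section is any $C^2$ Jordan domain of bounded perimeter and curvature. We construct one Parseval frame of $L^2(\mathbb R^3)$ whose $N$ largest coefficients give, uniformly over this class,

$$\|f-f_N\|_2^2\le c\,N^{-2}(\ln N)^2 .$$

The restriction to a plane is necessary. If the axes range over a non-planar $C^1$ arc of directions, then in every frame the worst-case energy outside the $N$ largest coefficients is at least $c/N$. This follows from a trade-off between two arcs of axes, whose exponents are attained by a family of our frames. A new frame is needed even for a vertical axis: we show that cylindrical shearlets, as originally defined, have squared error at least $cN^{-2/3}$ on a circular cylinder.

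## 1 Introduction

Curvelets [3] and shearlets [10] approximate planar functions that are $C^2$ away from a $C^2$ edge with squared $N$-term error $O(N^{-2}(\ln N)^3)$, and the exponent 2 is the best possible [7]. For jumps across $C^2$ surfaces in three dimensions, shearlets give $O(N^{-1}(\ln N)^2)$ [11, 12]. It is natural to ask which three-dimensional data have enough structure to restore the planar exponent.

Easley, Guo, Labate and Pahari [8] considered products $h(x)g(z)$ of a planar cartoon $h$ and a $C^2$ profile $g$. For these they stated the rate $N^{-2}(\ln N)^3$, using a system called cylindrical shearlets. A four-dimensional version appears in [1], and the same rate is stated in [2] for cartoons translated along a $C^2$ path.

In the model of [8] the axis of the cylinder is known in advance, so the variables separate. We study the functions

$$h(x-zv)\,g(z),$$

where $v$ is only known to lie in a set $V\subset\mathbb R^2$. The axis is then $(v,1)$, and the axes are coplanar exactly when $V$ lies in a line. This case models an image moving in a known direction at an unknown speed. It also models a flat object at unknown depth, seen by a camera moving along a rail. The best exponent we know to be established for such data is the exponent 1 of three-dimensional shearlets.

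Our main result (Theorems 2 and 3) is that one Parseval frame, independent of $v$, achieves the rate $N^{-2}(\ln N)^2$ for all $v\in[-1,1]\times\{0\}$. We then determine how far the class can be enlarged along curves of velocities. For a $C^1$ arc $V$, the best decay exponent of the coefficient tails, over all frames, is 2 if $V$ is straight and 1 otherwise. We also find the exact exponent that a frame must give up off a segment in exchange for a given exponent on it (Theorems 4 and 5, Corollary 1).

These results require a correction to the earlier statements. With the dilations used in [8], cylindrical shearlets have error at least $cN^{-2/3}$ on a vertical circular cylinder (Theorem 6). Hence Theorems 2 and 3 of [8] do not hold as stated. Neither do Theorems 3 and 4 of [2], which concern the same system and a class containing the same example. Our proofs use none of them.

Several ingredients are borrowed. The parabolic tiling and the decomposition into edge fragments come from [3, 10], and the bell functions from [4]. Filters tuned to the spectral plane of a translating image are classical [14], and shearlets have been applied to planar slices of light fields [13]. The resolution with which our main frame separates velocities is that of ridgelets [6]. Our lower bound adapts the coherence argument of Elad and Bruckstein [9].

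Section 2 constructs the frames. Section 3 states the results and proves the upper bounds, Section 4 treats cylindrical shearlets, and Appendix A proves the lower bounds for arbitrary frames.

## 2 Oblique curvelets

We write $(x,z)\in\mathbb R^2\times\mathbb R$ for points and $(\xi,\tau)$ for frequencies. Put $\mathbf u=(1,0)$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. A *dyadic* number is an element of $\{1,2,4,\dots\}$.

Fix nonnegative $U,Y\in C_c^\infty(\mathbb R)$, supported in $[\frac14,4]$ and $[-1,1]$ respectively, with

$$\sum_{i\in\mathbb Z}U^2(4^{-i}t)=1\quad(t>0),\qquad \sum_{\ell\in\mathbb Z}Y^2(t-\ell)=1\quad(t\in\mathbb R).$$

Let $U_0(t)=1$ for $|t|\le1$ and $U_0(t)=U(|t|)$ otherwise. This function is smooth.

A *scale* is a dyadic number $R\ge64$, and we put $\lambda=R^2$. For $0\le\ell<8R$, let $\mathbf e_\ell$ be the unit vector of angle $\pi\ell/(4R)$. The planar windows are the nonzero functions

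$$W_\nu(\xi)=U(|\xi|/\lambda)\;Y\!\left(\tfrac{4R}{\pi}\angle(\mathbf e_\ell,\xi)\right)U(\pm\xi_1/a),\qquad a=4,16,64,\dots, \tag{1}$$

together with those in which the last factor is $U_0(\xi_1)$. For the latter we set $a=1$. The index $\nu$ records $R,\ell,a$ and the sign. By construction, $U_0^2(4^{-5}|\xi|)+\sum_\nu W_\nu^2(\xi)=1$.

We attach a width $w$ and a direction $\mathbf e$ to each window.

- If $a\ge R$, the window is *regular*, and we set $w=R$, $\mathbf e=\mathbf e_\ell$.
- If $a<R$, the window is *thin*. We set $w=a$ and $\mathbf e=(0,\pm1)$, with the sign that $\xi_2$ has on the support.

In both cases $w=\min(a,R)$, and on $\operatorname{supp}W_\nu$

$$\lambda/8\le\mathbf e\cdot\xi\le4\lambda,\qquad|\mathbf e^\perp\cdot\xi|\le4w,\qquad|\xi_1|\le4a,\qquad\lambda|\mathbf e\cdot\mathbf u|\le64a. \tag{2}$$

The last inequality follows from the others and from $\xi_1=(\mathbf e\cdot\xi)(\mathbf e\cdot\mathbf u)+(\mathbf e^\perp\cdot\xi)(\mathbf e^\perp\cdot\mathbf u)$. For regular windows this identity also gives $a\simeq R+\lambda|\mathbf e\cdot\mathbf u|$. Thin windows lie within angle $O(1/R)$ of the $\xi_2$ axis. We obtain the following counts at each scale.

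**(W)** Each $\ell$ carries $O(1)$ regular windows. At most $O(t)$ regular windows have $a/w\le t$. Each $a<R$ carries $O(1)$ thin windows.

Let $\zeta_1=\mathbf e\cdot\xi/\lambda$ and $\zeta_2=\mathbf e^\perp\cdot\xi/w$. For $\sigma$ smooth near $\operatorname{supp}W_\nu$, let $\|\sigma\|_\nu$ be the maximum on this support of the moduli of its derivatives of order at most 8 in $(\zeta_1,\zeta_2)$. Then $\|W_\nu\|_\nu\lesssim1$. Indeed, $\xi/\lambda$ and $\xi_1/a$ are linear in $(\zeta_1,\zeta_2)$ with bounded coefficients. The angle in (1) is a constant plus $\arctan(w\zeta_2/(\lambda\zeta_1))$, and $Rw/\lambda\le1$.

We next divide the $\tau$ axis. Fix $\theta\in[0,1]$ and put $b=R^\theta$. Let $m_\nu=\lfloor a/b\rfloor$ if $a>1$, and $m_\nu=0$ if $a=1$. For $m\in\mathbb Z$, let $\bar m$ be the point of $[-m_\nu,m_\nu]$ nearest to $m$. With the sign from (1), define

$$v_m=\pm\frac ba\,\bar m\,\mathbf u+\frac b\lambda\,(m-\bar m)\,\mathbf e,\qquad \tau_m=\frac{\tau+v_m\cdot\xi}{b}.$$

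The velocities $v_m$ thus run along $[-1,1]\times\{0\}$ and leave it in the directions $\pm\mathbf e$. On $\operatorname{supp}W_\nu$ the difference $\tau_{m+1}-\tau_m$ is $|\xi_1|/a$ or $\zeta_1$, so

$$1/8\le\tau_{m+1}-\tau_m\le4. \tag{3}$$

Choose a smooth function $\varsigma$ equal to $0$ on $(-\infty,-\frac1{16}]$ and to $\frac\pi2$ on $[\frac1{16},\infty)$. Set

$$\Gamma_{\nu,m}(\xi,\tau)=W_\nu(\xi)\,\sin\varsigma(\tau_{m+1})\,\cos\varsigma(\tau_m).$$

In the coordinates $\zeta=(\zeta_1,\zeta_2,\tau_m)$, this function is supported in $[-5,5]^3$ and has uniformly bounded derivatives up to order 8. Moreover $d\xi\,d\tau=\lambda wb\,d\zeta$.

**Definition 1** The *oblique curvelet system* $\Psi_\theta=\{\psi_\mu\}$ consists of the functions given, for $m\in\mathbb Z$ and $k\in\mathbb Z^3$, by

$$\hat\psi_{\nu,m,k}=(10^3\lambda wb)^{-1/2}\,\Gamma_{\nu,m}\,e^{-2\pi ik\cdot\zeta/10},$$

and of the coarse elements

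$$\hat\psi_{0,m,k}=2^{-27/2}\,U_0(4^{-5}|\xi|)\,Y(\tau-m)\,e^{-2\pi ik\cdot(2^{-13}\xi,\,\tau/2)}.$$

The element $\psi_{\nu,m,k}$ is concentrated on a $\lambda^{-1}\times w^{-1}$ rectangle that moves with velocity $v_m$ for a time $1/b$.

**Theorem 1** *For each $\theta\in[0,1]$, the system $\Psi_\theta$ is a Parseval frame of $L^2(\mathbb R^3)$, and the Fourier transforms of its elements belong to $C_c^\infty$.*

*Proof.* By (3), $\sin\varsigma(\tau_m)\ne0$ implies $\sin\varsigma(\tau_{m+1})=1$. Hence

$$\Gamma_{\nu,m}^2=W_\nu^2\left(\sin^2\varsigma(\tau_{m+1})-\sin^2\varsigma(\tau_m)\right),$$

and the sum over $m$ telescopes to $W_\nu^2$. Fourier series on $[-5,5]^3$ give $\sum_k|\langle f,\psi_{\nu,m,k}\rangle|^2=\int|\hat f|^2\Gamma_{\nu,m}^2$. In the same way the coarse elements contribute $\int|\hat f|^2U_0^2(4^{-5}|\xi|)$. The total is $\|f\|_2^2$. $\square$

## 3 Main results

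Fix $Z\ge20$. For a bounded set $V\subset\mathbb R^2$, let $\mathcal C_V^2(Z)$ be the class of functions

$$f(x,z)=h_0(x-zv)\,g_0(z)+(h_1\chi_B)(x-zv)\,g_1(z),\qquad v\in V. \tag{4}$$

Here $h_0,h_1\in C^2(\mathbb R^2)$ are supported in $[0,1]^2$, the profiles $g_0,g_1\in C^2(\mathbb R)$ are supported in $[-1,1]$, and all four have $C^2$ norm at most 1. The set $B\subset[0,1]^2$ is bounded by a $C^2$ Jordan curve whose length and absolute curvature are at most $Z$.

The model of [8] has $V=\{0\}$ and $B$ star-shaped, with a radius function bounded in $C^2$. Such a set meets our conditions whenever its radius function is bounded away from zero, with $Z$ depending on these bounds. We write

$$V_0=[-1,1]\times\{0\}.$$

### 3.1 Main theorems

Let $\Phi=\{\phi_i\}$ be a frame of $L^2(\mathbb R^3)$. Write $s(f)=(\langle f,\phi_i\rangle)_i$, let $|s(f)|_{(n)}$ be the $n$-th largest modulus, and set

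$$T_N(\Phi,V)=\sup_{f\in\mathcal C_V^2(Z)}\ \sum_{n>N}|s(f)|_{(n)}^2 .$$

Suppose that $\Phi$ is Parseval and that $f_N$ is the sum of the $N$ terms $\langle f,\phi_i\rangle\phi_i$ with the largest coefficients. Then $\|f-f_N\|_2^2\le T_N(\Phi,V)$ on $\mathcal C_V^2(Z)$.

**Theorem 2** *For the frame $\Psi_0$ there is $c=c(Z)$ such that, for all $N\ge2$,*

$$\sup_{f\in\mathcal C^2_{V_0}(Z)}|s(f)|_{(N)}\le c\,N^{-3/2}\ln N .$$

Summing the squares gives the approximation rate.

**Theorem 3** *For the frame $\Psi_0$, every $f\in\mathcal C^2_{V_0}(Z)$ and every $N\ge2$,*

$$\|f-f_N\|_2^2\le T_N(\Psi_0,V_0)\le c(Z)\,N^{-2}(\ln N)^2 .$$

Increasing $\theta$ exchanges accuracy on $V_0$ for accuracy at other velocities.

**Theorem 4** *Let $V$ be bounded. With constants depending on $Z$, $\theta$ and $V$,*

$$T_N(\Psi_\theta,V_0)\le c\,N^{-2/(1+\theta)}\quad(0<\theta\le1),\qquad T_N(\Psi_\theta,V)\le c\,N^{-2/(3-\theta)}\quad(0\le\theta\le1).$$

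No frame avoids this exchange. By an *arc* we mean the image of an injective $C^1$ map $[0,1]\to\mathbb R^2$ with nonvanishing derivative.

**Theorem 5** *Let $V_1,V_2$ be arcs, possibly equal, whose union is not contained in a line. For every frame $\Phi$ of $L^2(\mathbb R^3)$ and all $N_1,N_2\ge1$,*

$$\max\{T_{N_1}(\Phi,V_1),\,T_{N_2}(\Phi,V_2)\}\ge c\,(N_1N_2)^{-1/2},$$

*where $c>0$ depends only on the arcs and the frame bounds.*

Let $E(\Phi,V)=\sup\{\alpha\ge0:T_N(\Phi,V)=O(N^{-\alpha})\}$.

**Corollary 1** *Let $V$ be an arc.*

*(i) The maximum of $E(\Phi,V)$ over all frames is 2 if $V$ is a segment, and 1 otherwise. In the second case $T_N(\Psi_1,V)\simeq N^{-1}$.*

*(ii) If $V\not\subset\mathbb R\times\{0\}$, then every frame satisfies*

$$\frac1{E(\Phi,V_0)}+\frac1{E(\Phi,V)}\ge2 .$$

*Each $\Psi_\theta$ gives equality, with exponents $2/(1+\theta)$ and $2/(3-\theta)$.*

Theorem 5 and Corollary 1 are proved in Appendix A. They concern the tails of the frame coefficients, which for an orthonormal basis equal the best squared $N$-term errors. They do not bound approximation with freely chosen coefficients in a redundant frame. We do not claim that the power of $\ln N$ in Theorem 3 is optimal.

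### 3.2 Arguments and constructions

The quantities estimated below are subadditive up to a constant. It therefore suffices to treat

$$f(x,z)=h(x-zv)g(z),\qquad h=h_0+h_1\chi_B,\qquad\hat f(\xi,\tau)=\hat h(\xi)\,\hat g(\tau+v\cdot\xi).$$

Implicit constants are uniform over the class. They may depend on $Z$, $\theta$, $V$ and the exponent $p$ below.

On the support of $\hat\psi_{0,m,k}$, each derivative of $\hat f$ is $O(\langle m\rangle^{-2})$, because $z^ig(z)\in C_c^2$ for every $i$. The coarse coefficients are thus $O(\langle m\rangle^{-2}\langle k\rangle^{-8})$. They are bounded in $\ell^{2/3}$, which suffices for all our estimates, and we omit them from now on.

Let $\gamma$ parametrize $\partial B$ by arclength, with outer normal $\mathbf n$. Green's formula gives, for $\xi\ne0$,

$$\hat h(\xi)=\int A(\xi,t)\,e^{-2\pi i\xi\cdot\gamma(t)}\,dt-\frac{\hat r(\xi)}{4\pi^2|\xi|^2}, \tag{5}$$

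where

$$A(\xi,t)=\frac{2\pi i\,(\xi\cdot\mathbf n(t))\,h_1(\gamma(t))+\partial_{\mathbf n}h_1(\gamma(t))}{4\pi^2|\xi|^2},\qquad r=\Delta h_0+\chi_B\Delta h_1 .$$

The two terms in (5) split the coefficients at scale $R$ into an edge part and an interior part, $s_R=s_R^{\rm ed}+s_R^{\rm in}$. We treat two cases together:

- **(a)** $v\in V_0$, where we put $d=b$;
- **(b)** $v\in V$, where we put $d=R$.

Set $K=Rd^2/b$. Thus $K=R^{1+\theta}$ in case (a) and $K=R^{3-\theta}$ in case (b). We call case (a) with $\theta=0$ the *critical case*. In this section $L,M,n$ are dyadic.

**Proposition 1** *(i) For $\frac23<p\le1$, we have $\|s_R^{\rm ed}\|_p^p\lesssim R^{-p}K^{1-p/2}$.*

*(ii) In the critical case there are nonnegative sequences $(\beta_n)$ and $(\delta_M)$, independent of $R$ and bounded in $\ell^2$, and a decomposition $s_R^{\rm ed}=\sum_{L\le R}\sum_ns_{R,L,n}$, such that*

$$\|s_{R,L,n}\|_1\lesssim R^{-1/2}(Ln)^{-1}\alpha_{R,L}\beta_n,\qquad\|s_{R,L,n}\|_{1/2}^{1/2}\lesssim R^{1/4}\big((L+n)\,\alpha_{R,L}\beta_n\big)^{1/2},$$

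*where $\alpha_{R,L}=L^{-1}+L/R+\delta_{RL}$.*

**Proposition 2** *(i) For $\frac23<p\le1$, we have $\|s_R^{\rm in}\|_p^p\lesssim R^{-p}K^{1-p/2}$.*

*(ii) In the critical case $s_R^{\rm in}=\sum_ns_{R,n}$, where, with the same $(\beta_n)$,*

$$\|s_{R,n}\|_1\lesssim R^{-2}n^{-1}\beta_n,\qquad\|s_{R,n}\|_{1/2}^{1/2}\lesssim R\,(n\beta_n)^{1/2}.$$

The numbers $\beta_n$ and $\delta_M$ measure the frequency bands of $g''$ and $\gamma''$. Their square summability is what lowers the logarithmic factor. We first deduce the theorems from the propositions.

*Proof of Theorem 2.* For $0<\epsilon\le1$ let

$$\Lambda(s)=\sum_\mu\min\big\{|s_\mu|/\epsilon,\ (|s_\mu|/\epsilon)^{1/2}\big\}.$$

The function $\min(t,t^{1/2})$ is increasing and concave, so $\Lambda$ is countably subadditive. Also

$$\#\{\mu:|s_\mu|\ge\epsilon\}\le\Lambda(s)\le\min\big\{\epsilon^{-1}\|s\|_1,\ \epsilon^{-1/2}\|s\|_{1/2}^{1/2}\big\}.$$

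Summing two geometric series gives, for $P,Q\ge0$,

$$\sum_{t\text{ dyadic}}\min\big\{\epsilon^{-1}t^{-1/2}P,\ \epsilon^{-1/2}t^{1/4}Q\big\}\lesssim\epsilon^{-2/3}(PQ^2)^{1/3}. \tag{6}$$

The pieces with $n>\epsilon^{-1}$, and the edge pieces with $RL>\epsilon^{-2}$, have total $\ell^1$ norm $O(\epsilon)$. They contribute $O(1)$ to $\Lambda$. We divide the other pieces into three groups.

*Interior pieces.* Fix $n$ and apply (6) with $t=R^4$. The contribution is $O(\epsilon^{-2/3}\beta_n^{2/3})$.

*Edge pieces with $L\le n$.* Bound $\alpha_{R,L}$ by a constant, fix $L$ and $n$, and apply (6) with $t=R$. The contribution is $O(\epsilon^{-2/3}L^{-1/3}\beta_n^{2/3})$, which is summable in $L$.

*Edge pieces with $L>n$.* Bound $\beta_n$ by a constant and put $t=RL^2$. The two bounds of Proposition 1 become $t^{-1/2}n^{-1}\alpha_{R,L}$ and $t^{1/4}\alpha_{R,L}^{1/2}$. We may treat the three summands $\alpha=L^{-1}$, $L/R$ and $\delta_{RL}$ separately. Fix $n$, and fix $L$, $R/L$ or $RL$ respectively. Then $\alpha$ is constant and $t$ takes each dyadic value at most once. By (6), the contribution is $O(\epsilon^{-2/3}n^{-1/3}\alpha^{2/3})$. This is summable in $n$. For the first two summands it is also summable in $L$ and in $R/L$.

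Adding the three groups and using Hölder's inequality, we get

$$\#\{\mu:|s_\mu(f)|\ge\epsilon\}\lesssim\epsilon^{-2/3}\Big(1+\sum_{n\le\epsilon^{-1}}\beta_n^{2/3}+\sum_{M\le\epsilon^{-2}}\delta_M^{2/3}\Big)\lesssim\epsilon^{-2/3}\big(\ln(2/\epsilon)\big)^{2/3}.$$

Take $\epsilon=CN^{-3/2}\ln N$ with $C$ large. For all large $N$ the count is then smaller than $N$. Bounded values of $N$ are covered by $\|f\|_2\lesssim1$. $\square$

*Proof of Theorem 4.* Write $K=R^\kappa$. In all the stated cases $\kappa>1$, so $p_*=2\kappa/(\kappa+2)>\frac23$. Choose $\frac23<p<\min(1,p_*)$.

The function $h$ is bounded and of bounded variation, so $\|h-h(\cdot-y)\|_2^2\lesssim|y|$. Therefore

$$\|s_R\|_2^2=\|g\|_2^2\int U^2(|\xi|/\lambda)\,|\hat h(\xi)|^2\,d\xi\lesssim R^{-2}.$$

Together with part (i) of both propositions, this gives

$$\#\{\mu:|s_\mu(f)|\ge\epsilon\}\lesssim\sum_R\min\big\{\epsilon^{-p}R^{\kappa(1-p/2)-p},\ \epsilon^{-2}R^{-2}\big\}\lesssim\epsilon^{-p_*}.$$

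Here the first term increases geometrically, the second decreases, and they agree at $R=\epsilon^{-2/(\kappa+2)}$. Thus $|s(f)|_{(N)}\lesssim N^{-1/p_*}$ and $T_N\lesssim N^{1-2/p_*}=N^{-2/\kappa}$. $\square$

### 3.3 Analysis of the edge fragments

Fix a window $W_\nu$. A *packet of length $L$ and mass $\mathfrak m$* is a function on $\operatorname{supp}W_\nu$ of the form

$$H(\xi)=\int\sigma(\xi,\omega)\,e^{-2\pi i\xi\cdot x(\omega)}\,d\omega,\qquad(\lambda w)^{1/2}\int\|\sigma(\cdot,\omega)\|_\nu\,d\omega\le\mathfrak m,$$

such that the points

$$y(\omega)=\big(\lambda\,\mathbf e\cdot x(\omega),\ w\,\mathbf e^\perp\cdot x(\omega),\ 0\big)$$

vary by $O(L)$ in the first coordinate and by $O(1)$ in the second. Lemma 1 shows that edge fragments are packets. Lemma 2 estimates the coefficients of a moving packet.

The length of $\gamma$ lies in $[2\pi/Z,Z]$. At scale $R$, cover the parameter circle by $R$ intervals $I$ of length $\simeq1/R$ with bounded overlap. Take a subordinate smooth partition of unity with $|\varphi_I^{(i)}|\lesssim R^i$. The *edge fragments* are

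$$H_I(\xi)=\int A(\xi,t)\,\varphi_I(t)\,e^{-2\pi i\xi\cdot\gamma(t)}\,dt .$$

If $t_I$ is the midpoint of $I$, define the dyadic number $L=L(I,\nu)\le R$ by

$$L\le1+R\,|\mathbf e\cdot\gamma'(t_I)|<2L .$$

Let $\rho\in C_c^\infty(\mathbb R)$ be even with integral 1, and let $\gamma_M$ be the convolution of the periodic function $\gamma$ with $M\rho(M\cdot)$. Put

$$Q_M=M^{-1}|\gamma_M'''|+M\,|\gamma'-\gamma_M'|,\qquad\delta_M=\|Q_M\|_{L^2}.$$

Both $M^{-1}\gamma_M'''$ and $M(\gamma'-\gamma_M')$ arise from $\gamma''$ through Fourier multipliers of size $O(\min(|k|/M,M/|k|))$ at frequency $k$. By Plancherel's theorem, $\sum_M\delta_M^2\lesssim\|\gamma''\|_2^2\lesssim1$.

**Lemma 1** *The fragment $H_I$ is a packet of length $L=L(I,\nu)$ and mass*

$$\mathfrak m\lesssim(w/R)^{1/2}R^{-3/2}L^{-2}\,\tilde\alpha_{I,L},\qquad\tilde\alpha_{I,L}=L^{-1}+L/R+R\int_IQ_{RL}.$$

*Proof.* We take $\omega=t\in I$ and $x(\omega)=\gamma(t)$. On $I$ we have $R|\mathbf e\cdot\gamma'(t)|=R|\mathbf e\cdot\gamma'(t_I)|+O(1)$, which gives the length. For the mass, it suffices to find an amplitude supported in $I$ with

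$$\|\sigma(\cdot,t)\|_\nu\lesssim\lambda^{-1}L^{-2}\big(L^{-1}+L/R+Q_{RL}(t)\big). \tag{7}$$

We have $\|A\|_\nu+\|\partial_tA\|_\nu\lesssim\lambda^{-1}$. For bounded $L$ we can therefore take $\sigma=A\varphi_I$.

Now let $L$ be large and put $\Theta=2\pi\xi\cdot\gamma(t)$. Then

$$\Theta'=2\pi\big(\lambda\zeta_1\,\mathbf e\cdot\gamma'+w\zeta_2\,\mathbf e^\perp\cdot\gamma'\big),$$

and (2) gives

$$\|\Theta'\|_\nu\lesssim RL,\qquad\|1/\Theta'\|_\nu\lesssim(RL)^{-1},\qquad\|\Theta''\|_\nu\lesssim R^2 .$$

The operator $\mathcal DF=\partial_t(F/(i\Theta'))$ preserves $\int Fe^{-i\Theta}dt$. It multiplies the bound for a term by $L^{-1}$ when the derivative falls on the cutoff, by $(RL)^{-1}$ when it falls on $A$, and by $L^{-2}$ when it falls on a power of $\Theta'$.

Apply $\mathcal D$ to $A\varphi_I$. Apply it twice more, each time only to the term in which all derivatives have fallen on $\varphi_I$. This uses one derivative of $A$ and two of $\gamma$. All resulting terms but one have norm $O(\lambda^{-1}(L^{-3}+(RL)^{-1}))$, as (7) requires. The exception comes from the first step and equals $F\cdot\gamma''$, where

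$$F=\frac{2\pi i\,\xi\,A\varphi_I}{(\Theta')^2},\qquad\|F\|_\nu\lesssim\lambda^{-1}L^{-2},\qquad\|\partial_tF\|_\nu\lesssim\lambda^{-1}L^{-2}R .$$

Let $M=RL$ and write $\gamma''=\gamma_M''+(\gamma'-\gamma_M')'$. For the first summand, $|\gamma_M''|\lesssim1$ gives

$$\|\mathcal D(F\cdot\gamma_M'')\|_\nu\lesssim\lambda^{-1}L^{-2}\big(L^{-1}+M^{-1}|\gamma_M'''|\big).$$

For the second, an integration by parts produces the amplitude $(i\Theta'F-\partial_tF)\cdot(\gamma'-\gamma_M')$. Its norm is $O(\lambda^{-1}L^{-2}M|\gamma'-\gamma_M'|)$. This proves (7). $\square$

**Lemma 2** *Let $H$ be a packet of length $L$ and mass $\mathfrak m$. Let $c_{m,k}$ be the inner product of $H(\xi)\hat g(\tau+v\cdot\xi)$ with $\hat\psi_{\nu,m,k}$.*

*(i) For $\frac23<p\le1$,*

$$\sum_{m,k}|c_{m,k}|^p\lesssim\mathfrak m^pL^{1-p}(d^2/b)^{1-p/2}.$$

*(ii) In the critical case there are an integer $m_0=m_0(\nu,v)$ and a sequence $(\beta_n)$, depending only on $g$ and bounded in $\ell^2$, such that for $p\in\{\frac12,1\}$,*

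$$\sum_{n\le1+|m-m_0|<2n}\ \sum_k|c_{m,k}|^p\lesssim\mathfrak m^p\,n^{1-2p}\beta_n^p\,\big(L+n+Ln\,w/a\big)^{1-p}.$$

*Proof.* For each $m$, put

$$\eta=\big(\lambda\,\mathbf e\cdot(v-v_m),\ w\,\mathbf e^\perp\cdot(v-v_m),\ b\big),\qquad\text{so that}\quad\tau+v\cdot\xi=\zeta\cdot\eta .$$

We first choose $m_0$ so that, whenever $n\le1+|m-m_0|<2n$,

$$|\eta|\lesssim d+nb,\qquad\text{and}\qquad|(v-v_{m_0})\cdot\xi|\lesssim d\ \text{ on }\operatorname{supp}W_\nu. \tag{8}$$

In case (a), choose $|m_0|\le m_\nu$ with $|v-v_{m_0}|\le b/a$. Then $v-v_m=O(nb/a)\,\mathbf u+O(nb/\lambda)\,\mathbf e$. By (2) we obtain (8), and also

$$|\eta_2|\lesssim nb\,w/a. \tag{9}$$

In case (b), we have $|\mathbf e^\perp\cdot v_m|\le1$, so $|\eta_2|\lesssim R$ for all $m$. Fix $\xi^0\in\operatorname{supp}W_\nu$. By (3), there is $m_0$ with $|(v-v_{m_0})\cdot\xi^0|\le4b$. Since $\zeta_1\ge\frac18$, this gives $|\eta_1|\lesssim R$ for $m=m_0$. By (2), each step in $m$ changes $\eta_1$ by $O(b)$. This proves (8).

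On $\operatorname{supp}\Gamma_{\nu,m}$ we have $|\tau_m|\le5$ and $\zeta\cdot\eta=b\tau_{m_0}+O(d)$. By (3), there is a constant $C_0$ such that, on this support,

$$nb/16\le|\zeta\cdot\eta|\le16\,nb\qquad\text{if }nb>C_0d .$$

Fix $\Upsilon\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to 1 for $\frac1{16}\le|t|\le16$. We distinguish two ranges.

- If $nb\le C_0d$, put $G_n=g$, $\sigma_m=1$, $\varrho_n=1$ and $\beta_n=1$.
- If $nb>C_0d$, put $\hat G_n=\Upsilon(\cdot/(nb))\,\widehat{g''}$, $\sigma_m=-(2\pi\zeta\cdot\eta)^{-2}$, $\varrho_n=(nb)^{-2}$ and $\beta_n=\|\langle z\rangle^2G_n\|_2$.

In both ranges we have, on $\operatorname{supp}\Gamma_{\nu,m}$,

$$\hat g(\zeta\cdot\eta)=\sigma_m(\zeta)\int G_n(z)\,e^{-2\pi iz\,\zeta\cdot\eta}\,dz,$$

and the derivatives of $\sigma_m$ up to order 8 are $O(\varrho_n)$ by (8).

The cutoffs $\Upsilon(\cdot/(nb))$ have bounded overlap and bounded derivatives. The sum of $\beta_n^2$ over the second range is therefore $O(\|\widehat{g''}\|_{H^2}^2)=O(1)$. In the critical case the first range has $O(1)$ elements, so $(\beta_n)$ is bounded in $\ell^2$. For $\frac12\le p\le1$, Hölder's inequality gives

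$$\sum_{i\in\mathbb Z}\|G_n\|_{L^1[i,i+1]}^p\lesssim\beta_n^p. \tag{10}$$

Since $\xi\cdot x(\omega)=\zeta\cdot y(\omega)$, integration by parts in $\zeta$ yields

$$|c_{m,k}|\lesssim(\lambda wb)^{1/2}\varrho_n\iint\|\sigma(\cdot,\omega)\|_\nu\,|G_n(z)|\,\big\langle y(\omega)+z\eta-k/10\big\rangle^{-8}\,d\omega\,dz .$$

Suppose that, for each $i$, the points $y(\omega)+z\eta$ with $z\in[i,i+1]$ lie in $D$ unit cubes. Split the integral according to $i$ and to these cubes. Apply the $p$-triangle inequality, sum in $k$ using $8p>3$, and apply Hölder's inequality over the $D$ cubes. With (10), we get

$$\sum_k|c_{m,k}|^p\lesssim\big(b^{1/2}\varrho_n\,\mathfrak m\,\beta_n\big)^pD^{1-p},\qquad\tfrac12\le p\le1. \tag{11}$$

We can always take $D\lesssim L|\eta|\lesssim L(d+nb)$. Each $n$ corresponds to $O(n)$ values of $m$. Hence

$$\sum_{m,k}|c_{m,k}|^p\lesssim\mathfrak m^pL^{1-p}b^{p/2}\Big(\frac db\,d^{1-p}+\sum_{nb>C_0d}n\,(nb)^{1-3p}\Big).$$

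For $p>\frac23$ the last sum is $O(d^{2-3p}/b)$. This proves (i).

In the critical case $\eta_3=1$. Cut $[i,i+1]$ into $J=\lceil1+|\eta_2|\rceil$ equal intervals. On each of them the points lie in a box of size $O(L+|\eta_1|/J)\times O(1)\times O(1)$. By (8) and (9),

$$D\lesssim LJ+|\eta_1|\lesssim L+n+Ln\,w/a .$$

Since $\varrho_n\lesssim n^{-2}$ in this case, (11) gives (ii). $\square$

### 3.4 Proof of Proposition 1

Fix $I$ and $L$, and let $\frac12\le p\le1$. Only $O(L)$ directions satisfy $R|\mathbf e_\ell\cdot\gamma'(t_I)|<2L$. By (W), there are thus $O(L)$ regular windows with $L(I,\nu)=L$, and at most $O(t)$ of them have $a/w\le t$. Over the thin windows, $(w/R)^{1/4}$ has a bounded sum. It follows that

$$\sum_{\nu:\,L(I,\nu)=L}(w/R)^{p/2}\lesssim L,\qquad\sum_{\nu:\,L(I,\nu)=L}(w/R)^{1/4}(w/a)^{1/2}\lesssim L^{1/2}. \tag{12}$$

Hölder's inequality and the bounded overlap of the intervals give

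$$\sum_I\tilde\alpha_{I,L}^p\le R^{1-p}\Big(\sum_I\tilde\alpha_{I,L}\Big)^p\lesssim R\,\alpha_{R,L}^p\lesssim R. \tag{13}$$

For $p>\frac23$, Lemmas 1 and 2(i), together with (12) and (13), yield

$$\|s_R^{\rm ed}\|_p^p\lesssim R^{1-3p/2}(d^2/b)^{1-p/2}\sum_LL^{2-3p}\lesssim R^{-p}K^{1-p/2}.$$

This is (i).

For (ii), let $s_{R,L,n}$ be the sum of the contributions of the fragments $H_I$ to the indices $(\nu,m,k)$ with $L(I,\nu)=L$ and $n\le1+|m-m_0(\nu,v)|<2n$. Lemma 2(ii) with $p=1$ gives

$$\|s_{R,L,n}\|_1\lesssim R\,\alpha_{R,L}\cdot L\cdot R^{-3/2}L^{-2}\cdot n^{-1}\beta_n .$$

With $p=\frac12$, and using both sums in (12), it gives

$$\|s_{R,L,n}\|_{1/2}^{1/2}\lesssim R\,\alpha_{R,L}^{1/2}\cdot R^{-3/4}L^{-1}\beta_n^{1/2}\cdot\Big(L(L+n)^{1/2}+(Ln)^{1/2}L^{1/2}\Big).$$

These are the required bounds. $\square$

### 3.5 Proof of Proposition 2

Define $\widetilde W_\nu$ as in (1), replacing $U,Y,U_0$ by slightly wider bump functions equal to 1 on their supports. Then $\widetilde W_\nu=1$ on $\operatorname{supp}W_\nu$. At a fixed scale these functions have bounded overlap and bounded derivatives in $\xi$. Put $\hat r_\nu=\widetilde W_\nu\hat r$. Since $r$ is bounded and supported in $[0,1]^2$,

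$$\sum_\nu\|\langle x\rangle^4r_\nu\|_2^2\lesssim\|\hat r\|_{H^4}^2\lesssim1 .$$

Tile the plane by rectangles $q$ with side $1/\lambda$ along $\mathbf e$ and side $1/w$ along $\mathbf e^\perp$. On $\operatorname{supp}W_\nu$, the second term in (5) is the sum over $q$ of

$$-\frac1{4\pi^2|\xi|^2}\int_qr_\nu(x)\,e^{-2\pi i\xi\cdot x}\,dx .$$

By the Cauchy–Schwarz inequality, these are packets of length 1 and mass $\mathfrak m_{\nu,q}\lesssim\lambda^{-2}\|r_\nu\|_{L^2(q)}$.

Let $\frac12\le p\le1$ and let $x_q$ be the center of $q$. Since $8p/(2-p)>2$,

$$\sum_\nu\sum_q\langle x_q\rangle^{-8p/(2-p)}\lesssim\sum_\nu\lambda w\lesssim\lambda^2,$$

where the last step uses (W). Hölder's inequality now gives

$$\sum_{\nu,q}\mathfrak m_{\nu,q}^p\lesssim\lambda^{-2p}(\lambda^2)^{1-p/2}=R^{4-6p}.$$

For $p>\frac23$ this is at most $R^{1-3p/2}$, so Lemma 2(i) proves (i). For (ii), group the indices $m$ as in Section 3.4 and apply Lemma 2(ii) with $L=1$, noting that $1+n+n\,w/a\le3n$. $\square$

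## 4 Comparison with cylindrical shearlets

The cylindrical shearlets of [8, Sec. 2] are built from the dilations $\operatorname{diag}(4,2,4)$ and $\operatorname{diag}(2,4,4)$. We use only the following properties of that system.

- It is a Parseval frame, and its coarse elements have Fourier support in $[-\frac18,\frac18]^3$.
- An element of scale $j\ge0$ has Fourier transform bounded by $2^{-5j/2}$.
- That transform vanishes unless $2^{2j-4}\le\|(\xi,\tau)\|_\infty\le2^{2j-1}$ and $\xi$ lies in a double sector of angular width $O(2^{-j})$.

**Theorem 6** *Let $f(x,z)=\chi_B(x)g(z)$, where $B$ is a closed disc in $(0,1)^2$ and $0\ne g\in C_c^\infty(-1,1)$. There is $c>0$ such that every sum $f_N$ of $N\ge1$ terms of the cylindrical shearlet expansion of $f$ satisfies*

$$\|f-f_N\|_2^2\ge c\,N^{-2/3}.$$

*Proof.* For a disc of radius $r_0$, the asymptotics of the Bessel function $J_1$ give

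$$|\hat\chi_B(\xi)|=c_0\,|\xi|^{-3/2}\,\big|\cos(2\pi r_0|\xi|-\tfrac{3\pi}4)\big|+O(|\xi|^{-5/2}),\qquad c_0>0. \tag{14}$$

Consider the Fourier support of an element of scale $j$. On the part where $|\xi|\ge2^{2j-4}$, the integral of $|\hat f|$ is $O(2^{3j}2^{-3j})$. On the rest, $|\tau|\ge2^{2j-4}$, and the integral is $O(1)$ by the rapid decay of $\hat g$. Every coefficient of scale $j$ is therefore $O(2^{-5j/2})$.

Let $\Pi_j$ be the Fourier projection onto $\{|\xi|\ge4^j\}$. It annihilates the coarse elements and all elements of scale at most $j$. The synthesis operator of a Parseval frame has norm 1, so $\|\Pi_jf_N\|_2^2\lesssim N2^{-5j}$. On the other hand, (14) gives $\|\Pi_jf\|_2^2\gtrsim2^{-2j}$.

Choose the least $j$ with $2^{3j}\ge CN$, where $C$ is large. Then $\|\Pi_jf_N\|_2\le\frac12\|\Pi_jf\|_2$, and so $\|f-f_N\|_2^2\gtrsim2^{-2j}\gtrsim N^{-2/3}$. $\square$

The loss comes from the translation step $2^{-2j}$ along the axis, which repeats each significant planar coefficient about $2^{2j}$ times. In [8] the problem enters in Lemma 3. The operator there contains $2^{4j}\partial_{\xi_3}^2$, and the factor $2^{4j}$ is not compensated when the derivatives fall on $\hat g$. The elements of $\Psi_0$, in contrast, have unit length along the axis at every scale.

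## A Optimal approximation rates

We need one geometric fact.

**Lemma 3** *Let $v_1,v_2$ parametrize arcs whose union is not contained in a line. There are $t_1,t_2\in(0,1)$ such that*

$$D_k(t_1,t_2):=\det\big(v_1(t_1)-v_2(t_2),\,v_k'(t_k)\big)\ne0,\qquad k=1,2 .$$

*Proof.* If $D_1\equiv0$, every tangent line of the first arc contains the second arc. These lines then coincide and contain both arcs, contrary to the assumption. So $D_1\ne0$ on some open rectangle $J_1\times J_2$. Suppose $D_2$ vanished on this rectangle. For $t_2\in J_2$, the set $v_1(J_1)$ would then lie on the tangent line at $v_2(t_2)$. This would force $D_1=0$ there. $\square$

**Proof of Theorem 5.** We reproduce one operator from each of the two families of cylinders, and then use that the families are nearly orthogonal. In this proof $\lambda$ is a free large parameter.

*Step 1: test functions.* Take $t_1,t_2$ from Lemma 3 and a unit vector $\mathbf e$ orthogonal to $v_1(t_1)-v_2(t_2)$. After reversing orientations if necessary, $\mathbf e\cdot v_k'(t_k)>0$. By continuity we can choose:

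- compact intervals $J_k$ around $t_k$ with $v_1(J_1)\cap v_2(J_2)=\emptyset$;
- nonzero, nonnegative $U_1\in C_c^\infty(\mathbb R^2)$ and $U_2\in C_c^\infty(\mathbb R)$, supported near $\mathbf e$ and near $-\mathbf e\cdot v_1(t_1)$ respectively,

such that, for $\xi\in\operatorname{supp}U_1$ and $k=1,2$,

$$\xi\cdot v_k'\ge c>0\ \text{ on }J_k,\qquad\operatorname{supp}U_2\subset-\xi\cdot v_k(J_k),\qquad|1-e^{-\pi i\xi\cdot\mathbf e}|\ge1. \tag{15}$$

Let $B$ be the disc of radius $\frac1{20}$ about the origin, and put $h=\chi_B-\chi_{B+\mathbf e/(2\lambda)}$. Then $\|h\|_2^2\lesssim\lambda^{-1}$. By (14) and (15), the function $M_1(\xi)=\lambda^3|\hat h(\xi)|^2U_1(\xi/\lambda)$ satisfies

$$\|M_1\|_\infty\lesssim1,\qquad\|M_1\|_2^2\simeq\lambda^2. \tag{16}$$

Fix a real nonzero $g\in C_c^\infty(-1,1)$ with $|zv|\le\frac1{20}$ for $z\in\operatorname{supp}g$ and $v\in V_1\cup V_2$. For $\omega=(t,y)\in J_k\times\mathbb R^2$, define

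$$f_\omega^k(x,z)=h(x-y-zv_k(t))\,g(z),\qquad\tilde f_\omega^k(x,z)=H_t^k(x-y-zv_k(t))\,g(z),$$

where

$$\hat H_t^k(\xi)=\lambda^3\,\hat h(\xi)\,\big(\xi\cdot v_k'(t)\big)\,U_1(\xi/\lambda)\,U_2\big(-\xi\cdot v_k(t)/\lambda\big).$$

Note that $|\hat H_t^k|\lesssim\lambda^{5/2}$.

Let $x_0=(\frac12,\frac12)$ and $\Omega_k=J_k\times\{|y-x_0|\le\frac13\}$. For $\omega\in\Omega_k$, the function $f_\omega^k$ is a fixed multiple of a difference of two elements of $\mathcal C_{V_k}^2(20)$. Put $T=\max_kT_{N_k}(\Phi,V_k)$. Let $I_k(\omega)$ index the $2N_k$ largest coefficients of $f_\omega^k$, with ties broken by a fixed ordering. Then

$$\sum_{i\notin I_k(\omega)}|\langle\phi_i,f_\omega^k\rangle|^2\lesssim T,\qquad\sum_{i\in I_k(\omega)}|\langle\phi_i,f_\omega^k\rangle|\lesssim(N_k/\lambda)^{1/2}. \tag{17}$$

*Step 2: a common operator.* Fix a real nonzero $\vartheta\in C_c^\infty(\mathbb R^2)$ supported in $|x-x_0|\le\frac1{20}$. Let $\mathcal M$ be the Fourier multiplier with symbol $M_1(\xi)U_2(\tau/\lambda)$, and set

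$$P\phi=\vartheta(x)\,g(z)\,\mathcal M(g\phi).$$

The kernel of $P$ is $\vartheta(x)g(z)\check M_1(x-x')\,\lambda\check U_2(\lambda(z-z'))\,g(z')$. By (16),

$$\|P\|\lesssim1,\qquad\|P\|_{\rm HS}^2\simeq\lambda^3. \tag{18}$$

For $\phi\in L^2(\mathbb R^3)$ we have

$$\langle\phi,f_\omega^k\rangle=\int\overline{\hat h(\xi)}\;\widehat{g\phi}\big(\xi,-\xi\cdot v_k(t)\big)\,e^{2\pi i\xi\cdot y}\,d\xi. \tag{19}$$

Multiply by $\vartheta\tilde f_\omega^k$ and integrate in $y$. Then integrate in $t$, substituting $\tau=-\xi\cdot v_k(t)$ as (15) permits. The result is, for both values of $k$,

$$P\phi=\int_{J_k\times\mathbb R^2}\langle\phi,f_\omega^k\rangle\,\vartheta\tilde f_\omega^k\,d\omega .$$

Define $G_k\phi(\omega)=\langle\phi,f_\omega^k\rangle$ on $\Omega_k$, and $S_ku=\int_{\Omega_k}u(\omega)\,\vartheta\tilde f_\omega^k\,d\omega$.

The function $H_t^k$ is the convolution of $h$ with a kernel of size $O(\lambda^6\langle\lambda x\rangle^{-6})$. If $\vartheta(x)g(z)\ne0$, the point $x-y-zv_k(t)$ has distance at least $|y-x_0|-\frac15$ from $\operatorname{supp}h$. Hence $\|\vartheta\tilde f_\omega^k\|_2\lesssim|y-x_0|^{-6}$ outside $\Omega_k$, and

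$$\|P-S_kG_k\|_{\rm HS}\lesssim1. \tag{20}$$

*Step 3: norm and coherence.* Apply (19) with $H_t^k$ and $\vartheta\phi$ in place of $h$ and $\phi$. Plancherel's theorem in $y$ and the same substitution give $\|S_k^*\phi\|_2^2\lesssim\lambda^5\lambda^{-1}\|\phi\|_2^2$. Thus

$$\|S_k\|_{L^2(\Omega_k)\to L^2}^2\lesssim\lambda^4. \tag{21}$$

Next take $\omega_k\in\Omega_k$, with velocities $p_k\in v_k(J_k)$, so that $|p_1-p_2|\gtrsim1$. The function $F(t)=\int|\hat g(\tau)\hat g(\tau+t)|\,d\tau$ is integrable. Writing $\vartheta^2$ as a Fourier integral, we obtain

$$\big|\langle\vartheta\tilde f_{\omega_1}^1,\vartheta\tilde f_{\omega_2}^2\rangle\big|\lesssim\lambda^5\,\sup_{t\in\mathbb R}\int_{|\xi|\le C\lambda}F\big((p_2-p_1)\cdot\xi+t\big)\,d\xi\lesssim\lambda^6. \tag{22}$$

*Step 4: conclusion.* Let $u_{k,i}$ equal $G_k\phi_i$ on $\{\omega:i\in I_k(\omega)\}$ and zero elsewhere. For a Hilbert–Schmidt operator $X$, the frame inequalities give $\sum_i\|X\phi_i\|_2^2\simeq\|X\|_{\rm HS}^2$. By (17), (18), (20) and (21),

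$$\sum_i\|P\phi_i\|_2^2\gtrsim\lambda^3,\qquad\sum_i\|P\phi_i-S_ku_{k,i}\|_2^2\lesssim1+\lambda^4T .$$

Call $i$ *good* if $\|P\phi_i-S_ku_{k,i}\|_2\le\frac14\|P\phi_i\|_2$ for both $k$. Suppose that $T\le c_1/\lambda$, with $c_1$ small enough and $\lambda$ large enough. Then the good indices carry at least half of the first sum. For a good index, (22) gives

$$\tfrac14\|P\phi_i\|_2^2\le|\langle S_1u_{1,i},S_2u_{2,i}\rangle|\lesssim\lambda^6\,\|u_{1,i}\|_1\|u_{2,i}\|_1 .$$

Since $\|P\phi_i\|_2\lesssim1$, the Cauchy–Schwarz inequality and (17) yield

$$\lambda^3\lesssim\sum_{i\text{ good}}\|P\phi_i\|_2\lesssim\lambda^3\prod_{k=1}^2\Big(\sum_i\|u_{k,i}\|_1\Big)^{1/2}\lesssim\lambda^3\Big(\frac{N_1N_2}{\lambda^2}\Big)^{1/4}.$$

This is impossible for $\lambda=C_1(N_1N_2)^{1/2}$ with $C_1$ large. For that $\lambda$ we therefore have $T>c_1/\lambda$. $\square$

**Proof of Corollary 1.** We first check that $E(\Phi,V)\le2$ for every frame, by Donoho's hypercube argument [5, 7]. Fix $v\in V$. Attach to a disc of radius $\frac14$ any subset of $M$ disjoint congruent bumps, of width $\simeq M^{-1}$ and height $cM^{-2}$. This produces orthogonal functions $F_1,\dots,F_M$ of equal norm $\delta\simeq M^{-3/2}$, such that each sum $\sum_k\pm F_k$ is a difference of two elements of $\mathcal C_V^2(Z)$.

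Let $\Pi$ be the orthogonal projection onto their span, and let $0<p<\frac23$. For random signs, Khintchine's inequality gives

$$\mathbb E\,\Big\|s\Big(\sum_k\pm F_k\Big)\Big\|_p^p\gtrsim\delta^p\sum_i\|\Pi\phi_i\|_2^p\gtrsim\delta^p\sum_i\|\Pi\phi_i\|_2^2\gtrsim M^{1-3p/2}\to\infty .$$

If $E(\Phi,V)>2$, the coefficients of the class would be bounded in $\ell^p$ for some $p<\frac23$, a contradiction.

Now let $V$ be a segment, and write $V=v_0+OV_0$ with $O$ a linear similarity. The unitary map $f\mapsto|\det O|^{1/2}f(Ox+zv_0,z)$ sends the class to functions of the form (4) with $v\in V_0$. The bounds change, and $[0,1]^2$ is replaced by another bounded set. The proof of Theorem 3 uses only the boundedness of that square, so the pullback of $\Psi_0$ has exponent 2.

If $V$ is not a segment, apply Theorem 5 with $V_1=V_2=V$ and $N_1=N_2$, and Theorem 4 with $\theta=1$. This proves (i).

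For (ii), suppose that $T_N(\Phi,V_0)=O(N^{-\alpha_1})$ and $T_N(\Phi,V)=O(N^{-\alpha_2})$ with $\alpha_1,\alpha_2>0$. Taking $N_k=\lceil t^{1/\alpha_k}\rceil$ in Theorem 5 gives

$$t^{-1}\gtrsim t^{-(1/\alpha_1+1/\alpha_2)/2}\qquad\text{as }t\to\infty .$$

Hence $1/\alpha_1+1/\alpha_2\ge2$. By Theorems 3 and 4, the two exponents of $\Psi_\theta$ are at least $2/(1+\theta)$ and $2/(3-\theta)$. The reciprocals of these numbers add up to 2, so both bounds are equalities. $\square$
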